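# ON QUASICONVEX POLYNOMIALS THAT ARE NOT PSEUDOCONVEX

Claude

*Autonomous unpublished manuscript*

A polynomial that is quasiconvex on an open convex subset of a Banach space fails to be pseudoconvex precisely when it has a critical point that is not a minimiser. We show that in degree at most five this happens only for polynomials in a single linear form. In degree at most seven, the number of values taken at such points is bounded independently of the dimension. In degree eight these values can form any nonempty bounded set of reals, on a suitable Hilbert space.

## 1. Introduction

Let $C$ be a nonempty open convex subset of a real Banach space $X$. Following Luc [8], we call a real function $f$ on $C$

(i) *quasiconvex* if $f(\lambda x+(1-\lambda)y)\le\max\{f(x),f(y)\}$ for all $x,y\in C$ and $\lambda\in(0,1)$;

(ii) *strictly quasiconvex* if this inequality is strict for $x\ne y$;

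(iii) *pseudoconvex* if, whenever $f(x)<f(y)$, there is $\beta>0$ with $f(\lambda x+(1-\lambda)y)\le f(y)-\lambda\beta$ for all small $\lambda>0$.

A differentiable quasiconvex function satisfies
$$f'(y)(x-y)\le0\quad\text{whenever } f(x)\le f(y).\tag{1}$$
The set $\{f<f(y)\}$ is open, so on it the inequality is strict unless $f'(y)=0$. Hence $f$ is pseudoconvex if and only if there is no $z\in C$ with $f'(z)=0$ and $f(z)>\inf_Cf$ (see [4]). We call such a $z$ a *spurious point*, and $f(z)$ a *spurious value*.

The last result of [8] is a new proof of a theorem of Schaible [9]: a quadratic function that is quasiconvex on an open convex subset of $\mathbb R^n$ has no spurious point. In one variable, a quasiconvex polynomial of degree $d$ can have $\lfloor(d-1)/2\rfloor$ spurious values. The same is true of *ridge polynomials* $h\circ\ell$, where $h$ is a polynomial in one variable and $\ell\in X^*$. We ask whether more variables allow more. *How many spurious values can a quasiconvex polynomial of given degree have, when the dimension is unrestricted?*

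By a polynomial on $X$ we mean a finite sum of diagonals of continuous multilinear forms. We prove the following.

(a) A polynomial of degree at most five that is quasiconvex on $C$ is pseudoconvex on $C$ or is a ridge polynomial. This fails in degree six.

(b) A polynomial of degree $d\ge1$ that is quasiconvex on $C$ has at most $\lfloor(d-1)/2\rfloor$ spurious values if $d\le6$, and also if $d=7$ and $C=X$. These bounds are attained. For $d=7$ and arbitrary $C$ it has at most $216$.

(c) Every nonempty bounded set $T\subset\mathbb R$ is the set of spurious values of a strictly quasiconvex polynomial of degree eight on $\ell_2(T)$.

(d) A strictly quasiconvex polynomial of degree twelve on the separable space $\ell_2$ can have a whole interval of spurious values.

Thus eight is the least degree in which there is no bound independent of the dimension.

The closest earlier result we know, besides Schaible's, is due to Ahmadi, Olshevsky, Parrilo and Tsitsiklis [1]: a polynomial of odd degree that is quasiconvex on all of $\mathbb R^n$ is a ridge polynomial. This says nothing about even degrees or proper subsets. Without quasiconvexity there is no dimension-free bound even for cubics. Kupka [6] showed that Sard's theorem fails in Hilbert space, and cubic counterexamples were given by Bonic [3] on a Banach space and by Bates and Moreira [2] on $\ell_2$. Positive results for polynomial maps under compactness assumptions are in [7]. The proof of (d) borrows the device of these counterexamples, in which each coordinate contributes one binary digit of the critical value.

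## 2. Polynomials of degree at most five

In this section and the next, $f$ is a polynomial on $X$ that is quasiconvex on $C$. We often use the fact that pointwise limits of quasiconvex functions are quasiconvex. For $X=\mathbb R^n$ the first two statements are contained in [1].

**LEMMA 2.1.** *Let $P$ be a homogeneous polynomial of degree $m\ge1$ that is quasiconvex on $X$ and takes a negative value. Then $m$ is odd and $P=\ell^m$ for some $\ell\in X^*$.*

PROOF: If $m$ were even we would have $P(v)=P(-v)<0=P(0)$ for some $v$, which is impossible. The open convex set $\{P<0\}$ does not contain $0$, so some $\ell\in X^*$ is negative on it. Since $P$ is odd, $P\le0$ on $\{\ell\le0\}$.

The closed convex set $\{P\le1\}$ contains this half-space and a neighbourhood of $0$, and it is not $X$. It is therefore of the form $\{\ell\le a\}$ with $a>0$. By homogeneity $P=(\ell/a)^m$ on $\{\ell>0\}$, and hence everywhere. □

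**PROPOSITION 2.2.** *If $C=X$ and the degree $d$ of $f$ is odd, then $f$ is a ridge polynomial.*

PROOF: The leading part $\lim_{\lambda\to\infty}\lambda^{-d}f(\lambda v)$ equals $\ell(v)^d$ by Lemma 2.1. If $\ell(v)<0$, then $f(x+\lambda v)\to-\infty$, so $f(x+v)\le f(x)$ for every $x$. By continuity this holds also for $v\in\ker\ell$. Applying it to $\pm v$ gives equality. □

Now let $z$ be a spurious point. Let $P$, of degree $m\ge2$, be the first nonzero homogeneous term of $f(z+\cdot)-f(z)$. As the limit of $\lambda^{-m}(f(z+\lambda v)-f(z))$ for $\lambda\downarrow0$, it is quasiconvex on $X$. It is nonpositive on the nonempty open set $\{x-z:x\in C,\ f(x)<f(z)\}$, so it takes a negative value. Therefore
$$P=\ell^m,\qquad m\ge3\text{ odd}.\tag{2}$$
In particular, each spurious value of a ridge polynomial $h\circ\ell$ comes from a multiple zero of $h'$. So there are at most $\lfloor(\deg h-1)/2\rfloor$ of them.

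Fix $e$ with $\ell(e)=1$. For $u\in\ker\ell$ we examine the section
$$g(x,y)=f(z+xu+ye)-f(z)=y^m+\sum_{i+j>m}c_{ij}x^iy^j\tag{3}$$
by means of its Newton polygon.

**LEMMA 2.3.** *Either $y^m$ divides $g$, or $\deg g\ge2m$. In both cases $c_{ij}=0$ whenever $i+2j<2m$.*

PROOF: Suppose that $y^m$ does not divide $g$, and put
$$\gamma=\min\{i/(m-j):c_{ij}\ne0,\ j<m\}>1.$$
The polynomial
$$Q(x,y)=\lim_{\lambda\downarrow0}\lambda^{-m\gamma}g(\lambda x,\lambda^\gamma y)=y^m+\sum_{j<m}b_jx^{\gamma(m-j)}y^j$$
is quasiconvex on $\mathbb R^2$ and depends on $x$. Here $b_j$ can be nonzero only if $\gamma(m-j)$ is an integer.

Suppose that $b_0=0$. For $t\ge0$ the closed convex set $\{Q\le t\}$ then contains the $x$-axis, so it is invariant under horizontal translations. Thus $Q$ is independent of $x$ on the nonempty open set $\{Q>0\}$, a contradiction. Hence $b_0\ne0$.

Suppose that $b_1=0$. The gradient of $Q$ at $(1,0)$ is then horizontal and nonzero. By (1), the set $\{Q\le b_0\}$ lies on one side of the line $x=1$. But it meets every vertical line, because $m$ is odd. Hence $b_1\neq0$.

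So $m\gamma$ and $(m-1)\gamma$ are both integers. Therefore $\gamma$ is an integer, and $\gamma\ge2$. Both assertions follow, the first because $g$ contains the monomial $x^{m\gamma}$. □

**THEOREM 2.4.** *If $\deg f\le5$, then $f$ is pseudoconvex on $C$ or $f$ is a ridge polynomial.*

PROOF: Let $z$ be a spurious point. It suffices to show that every section (3) is independent of $x$. By Lemma 2.3, $y^m$ divides $g$. If $m=5$, then $g=y^5$. If $m=3$, then
$$g=y^3\big(a(x)+b(x)y+cy^2\big),$$
where $a$ is a polynomial with $a(0)=1$, $b$ is affine and $c$ is constant.

Near the origin, the equation $s=y(a+by+cy^2)^{1/3}$ has an analytic solution $y=\varphi(s,x)$, and the set $\{g\le s^3\}$ is $\{y\le\varphi(s,x)\}$. Hence $\varphi_{xx}\le0$ for small $s$ of either sign.

Since $\varphi=sa^{-1/3}+O(s^2)$, the function $a^{-1/3}$ is affine near $0$. As $a$ is a polynomial, this forces $a\equiv1$. Inverting the series now gives
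$$\varphi=s-\frac b3s^2+\frac{b^2-c}3s^3+O(s^4),\qquad\varphi_{xx}=\frac23(b')^2s^3+O(s^4).$$
Taking $s>0$ we obtain $b'=0$. □

The polynomial $(\|x\|^2-1)^3$ on $\mathbb R^2$ shows that the theorem fails in degree six. Its spurious points fill a level curve and disappear on taking the cube root. Section 4 contains a sextic whose spurious points are isolated.

## 3. Polynomials of degree six and seven

Let $z\in X$, $\ell\in X^*$ and $\ell(e)=1$. Any polynomial $g$ can be expanded as
$$g(z+u+ye)=\sum g_{ij}(u)y^j\qquad(u\in\ker\ell),$$
with $g_{ij}$ homogeneous of degree $i$. The *weight* of $g$ at $(z,\ell)$ is the least value of $i+2j$ with $g_{ij}\ne0$. It does not depend on $e$, and the weight of a product is the sum of the weights.

We call an analytic curve through $z$ *tangent* at $z$ if $\ell$ annihilates its velocity there. Complex curves are allowed. A polynomial of weight at least $w$ vanishes at $z$ to order at least $w/2$ along every curve, and to order at least $w$ along tangent curves.

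Suppose from now on that $\deg f\le7$, and that $z_1,\dots,z_N$ are spurious points with distinct values $t_1,\dots,t_N$, where $N\ge2$. Let $\ell_i$ be the functional given by (2) at $z_i$. Weights and tangency at $z_i$ will always refer to $\ell_i$. By Lemma 2.3,

(4) *$f-t_i$ has weight at least $6$ at $z_i$. Consequently each directional derivative $\partial_vf$ has weight at least $4$ at $z_i$, and at least $5$ if $\ell_i(v)=0$.*

The bounds on $N$ will use nothing about $f$ except (4) and its degree.

Put $\ell_{ij}=\ell_i(z_j-z_i)$. Then
$$\ell_{ij}\ne0\qquad(i\ne j).\tag{5}$$
Otherwise the derivative of $f$ along the line $z_iz_j$, a nonzero polynomial of degree at most six, would have $5+2$ zeros.

Property (4) survives composition with the affine map $\xi\mapsto\sum\xi_iz_i$. We may therefore replace $X$ by the hyperplane $\{\xi\in\mathbb R^N:\sum\xi_i=1\}$, and the $z_i$ by the unit vectors. The affine function $\ell_i(\cdot-z_i)$ becomes $\sum_j\ell_{ij}\xi_j$, and polynomials of degree at most $k$ become forms of degree $k$ in $\xi$. We write $X_I$ for the affine span of $\{z_i:i\in I\}$.

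**LEMMA 3.1.** *For distinct $i,j,k$ one has*
$$\ell_{ij}\ell_{jk}\ell_{ki}\ne\ell_{ji}\ell_{kj}\ell_{ik}.\tag{6}$$
*Moreover, any four of the functionals $\ell_i$ are linearly dependent.*

PROOF: Take an index set $I$, distinct complex numbers $\tau_i$ and nonzero complex numbers $w_i$ $(i\in I)$. Consider the rational curve
$$\gamma(\tau)=\sum_{i\in I}\frac{w_iz_i}{\tau-\tau_i}\Big/\sum_{i\in I}\frac{w_i}{\tau-\tau_i}.$$
It satisfies
$$\gamma(\tau_i)=z_i,\qquad\gamma'(\tau_i)=\frac1{w_i}\sum_{j\ne i}\frac{w_j(z_j-z_i)}{\tau_i-\tau_j}.$$
Hence it is tangent at all these points exactly when $Lw=0$. Here $L$ is the matrix with zero diagonal and entries $\ell_{ij}/(\tau_i-\tau_j)$.

Put $\sigma=\sum_iw_i\prod_{j\ne i}(\tau-\tau_j)$, so that $\sigma(\tau_i)\neq0$. For a polynomial $g$ of degree at most $k$, we have $g\circ\gamma=R/\sigma^k$ with $\deg R\le k(|I|-1)$.

Let $I=\{1,2,3\}$. Then
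$$\det L=\frac{\ell_{12}\ell_{23}\ell_{31}-\ell_{21}\ell_{32}\ell_{13}}{(\tau_1-\tau_2)(\tau_2-\tau_3)(\tau_3-\tau_1)}.$$
If this vanishes, take $w\ne0$ in the kernel of $L$. By (5) it has no zero entry. Write $f\circ\gamma=R/\sigma^7$. The numerator $R'\sigma-7R\sigma'$ of the derivative has degree at most $14$, since the terms of degree $15$ cancel. By (4) it has three zeros of order at least five. So $f\circ\gamma$ is constant, which contradicts $t_1\ne t_2$. This proves (6).

Now let $I=\{1,2,3,4\}$, and put
$$A_1=(\tau_1-\tau_2)(\tau_3-\tau_4),\quad A_2=(\tau_1-\tau_3)(\tau_4-\tau_2),\quad A_3=(\tau_1-\tau_4)(\tau_2-\tau_3).$$
Then $A_1+A_2+A_3=0$. Expand $\det L$ over the nine permutations without fixed points. The result is a quadratic form in $1/A_1,1/A_2,1/A_3$. Its square terms come from the three double transpositions, and their coefficients are nonzero by (5).

Thus $(A_1A_2A_3)^2\det L$ is a binary quartic form on the plane $A_1+A_2+A_3=0$, and none of the three lines $A_i=0$ consists of zeros. It therefore has a complex zero with $A_1A_2A_3\ne0$. Every number other than $0$ and $1$ is a cross ratio, so there are distinct $\tau_i$ with $\det L=0$.

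Take $w\ne0$ in the kernel of $L$. By (6) the principal $3\times3$ minors of $L$ are nonzero, so $w$ has no zero entry. We obtain a curve $\gamma$ tangent at all four points.

Suppose that $v$ is annihilated by three of $\ell_1,\dots,\ell_4$. The numerator of $\partial_vf\circ\gamma$ has degree at most $18$, and by (4) it has at least $5+5+5+4=19$ zeros. Hence it vanishes. If the four functionals were independent, such vectors $v$ would span all directions. Then $f\circ\gamma$ would be constant, again a contradiction. □

We record two consequences. First, by (5) and (6),

(7) *on a set of at least three indices, the equations $u_i\ell_{ij}=u_j\ell_{ji}$ have only the zero solution.*

Second, each plane $X_{\{i,j,k\}}$ contains three conics $\Gamma_i,\Gamma_j,\Gamma_k$ through $z_i,z_j,z_k$, where
$$\Gamma_k=\ell_{ij}\ell_{ji}\,\xi_i\xi_j+\ell_{ik}\ell_{ji}\,\xi_i\xi_k+\ell_{jk}\ell_{ij}\,\xi_j\xi_k.\tag{8}$$
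By (5) they are nondegenerate. The conic $\Gamma_k$ is tangent at $z_i$ and $z_j$, and by (6) it is not tangent at $z_k$. So the three are distinct. By Bézout's theorem, a form of degree $n$ with more than $2n$ zeros on one of these conics, counted with multiplicity, is divisible by it.

**THEOREM 3.2.** *If $\deg f\le6$, then $f$ has at most two spurious values.*

PROOF: Suppose that $N=3$, and take a direction $v\neq0$ in the plane with $\ell_1(v)=0$. The polynomial $\partial_vf$ has degree at most five, and weights at least $5,4,4$ at $z_1,z_2,z_3$. It has at least $5+4+2$ zeros on each of $\Gamma_2$ and $\Gamma_3$, and at least $3+4+4$ on $\Gamma_1$. So it is divisible by $\Gamma_1\Gamma_2\Gamma_3$, and hence is zero.

Thus $f=h\circ\ell_1$ on the plane, with $h$ nonconstant and $\deg h'\le5$. By (4), the three points give three multiple zeros of $h'$. They are distinct because the $t_i$ are distinct. This is impossible. □

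Degree seven needs one more lemma.

**LEMMA 3.3.** *Let $|I|=5$. A form $g$ of degree six with weight at least five at every $z_i$, $i\in I$, vanishes on $X_I$.*

PROOF: Let $i,j,k\in I$ be distinct. On each of $\Gamma_i,\Gamma_j,\Gamma_k$ the form $g$ has at least $5+5+3$ zeros. So $g=m_{ijk}\Gamma_i\Gamma_j\Gamma_k$ on $X_{\{i,j,k\}}$, for some constant $m_{ijk}$. By (8), the coefficient of $\xi_i^3\xi_j^3$ in $g$ is
$$\alpha_{ij}=m_{ijk}(\ell_{ij}\ell_{ji})^2\ell_{ki}\ell_{kj}.$$
Fix $i$ and put $u_j=\alpha_{ij}/(\ell_{ij}^2\ell_{ji})$ for $j\neq i$. Then
$$u_j\ell_{jk}=m_{ijk}\ell_{ji}\ell_{ki}\ell_{jk}\ell_{kj},$$
which is symmetric in $j$ and $k$. By (7), every $u_j$ is zero. Hence $g$ vanishes on all the planes $X_{\{i,j,k\}}$.

On the span of four of the points, say $z_1,\dots,z_4$, it follows that $g=\xi_1\xi_2\xi_3\xi_4Q$ with $Q$ quadratic. At $z_i$ the coordinate $\xi_i$ has weight zero, and by (5) each other coordinate has weight one. So $Q$ has weight at least two at each $z_i$. This means that $Q=\sum_{i<j}q_{ij}\xi_i\xi_j$, where the symmetric array $(q_{ij})$ satisfies $q_{ij}=u_i\ell_{ij}$ for some numbers $u_i$. By (7), $Q=0$.

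On $X_I$, therefore, $g$ is the product of the five coordinates and a linear form. That form has weight at least one at each of the five points, so it is zero. □

**THEOREM 3.4.** *If $\deg f\le7$, then $f$ has at most $216$ spurious values.*

PROOF: Assume that $N\ge5$. By Lemma 3.1, the space of directions $K=\bigcap_i\ker\ell_i$ has codimension at most three. So there is a set $I$ of four indices with $X_I+K=X$.

For $j\notin I$, write $z_j=p_j+v$ with $p_j\in X_I$ and $v\in K$. The direction $v$ is parallel to $X_{I\cup\{j\}}$. By (4), $\partial_vf$ has weight at least five at every $z_i$. By Lemma 3.3 it vanishes on $X_{I\cup\{j\}}$, so $f$ is invariant there under translation by $v$. Hence $p_j$ is a critical point of $f|_{X_I}$, with value $t_j$.

Thus all of $t_1,\dots,t_N$ are critical values of a single polynomial of degree at most seven in three variables. Its complex critical set is defined by three equations of degree at most six. By the refined Bézout theorem [5, Section 12.3], this set has at most $6^3$ irreducible components. The polynomial is constant on each of them. □

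**COROLLARY 3.5.** *Let $f$ have degree $d\ge1$. If $d\le6$, or if $d=7$ and $C=X$, then $f$ has at most $\lfloor(d-1)/2\rfloor$ spurious values, and this bound is attained.*

PROOF: For the bound, use Theorem 2.4 when $d\le5$, Theorem 3.2 when $d=6$, and Proposition 2.2 when $d=7$. It is attained by $h\circ\ell$, where $h'(y)=\prod_{i=1}^{\lfloor(d-1)/2\rfloor}(y-i)^2$ for odd $d$. For even $d$, multiply this product by $y$. □

## 4. Polynomials with many spurious values

In this section $H$ is a real Hilbert space and $r(x)=\|x\|^2-1$. Every point of the unit sphere is spurious for $r^3$. We perturb this function so that only prescribed points remain spurious, and so that they move to different levels.

Let $q$ and $c$ be polynomials on $H$, with $q\ge0$ on the unit sphere. For a point $x$ and a unit vector $v$, write
$$a=r'(x)v=2\langle x,v\rangle,\qquad\rho=|r(x)|+|q(x)|,\qquad\mu=|a|+\sqrt\rho.$$
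The constants implied by $O(\cdot)$ below do not depend on $x$, $v$, $\varepsilon$ or $\delta$. We shall require that, for $\|x\|\le2$,
$$c'(x)v=O(\rho^2\mu),\qquad c''(x)(v,v)=O(\rho\mu^2).\tag{9}$$
Derivatives of polynomials are bounded on bounded sets, so such estimates need only be checked for small $\rho$.

The corresponding estimate for $q$ is automatic:
$$q'(x)v=O(\mu)\qquad(\|x\|\le2).\tag{10}$$
Indeed, let $\rho\le1/2$ and $\theta=x/\|x\|$. Then $\|x-\theta\|\le\rho$, and so $q(\theta)=O(\rho)$. A nonnegative function $\phi$ on $\mathbb R$ satisfies $\phi'^2\le2\phi\sup|\phi''|$. Applied to $q$ on great circles, this gives $q'(\theta)w=O(\sqrt\rho)$ for unit vectors $w\perp\theta$. Since $|\langle v,\theta\rangle|\le|a|$ and $\|q'(x)-q'(\theta)\|=O(\rho)$, estimate (10) follows.

**LEMMA 4.1.** *Assume (9). Let $k\ge3$ be an integer with $\deg q\le k-1$ and $\deg c\le2k$. Define $h$ by $h(0)=0$ and $h'(s)=s^2(2+s)^{k-3}$. For all small $\varepsilon>0$, the polynomial*
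$$f=h(r)+\varepsilon^2q^2r+\varepsilon^3c$$
*has degree $2k$ and is strictly quasiconvex on $H$. Its spurious points are exactly the zeros of $q$ on the unit sphere, and $f=\varepsilon^3c$ at these points.*

PROOF: For $\delta\ge0$ put $f_\delta=f+\delta r$ and $W=h'(r)+\varepsilon^2q^2+\delta$. We claim that for small $\varepsilon$ and every $\delta\geq0$,
$$W(x)>0\ \text{ and }\ f_\delta'(x)v=0\quad\Longrightarrow\quad f_\delta''(x)(v,v)>0.\tag{11}$$

Let $\|x\|\ge2$. Then $h''(r)\ge0$, so the second derivative of $h(r)+\delta r$ in the direction $v$ is at least $2h'(r)$. This exceeds a fixed positive multiple of $\|x\|^{2k-2}$. The other terms contribute $O(\varepsilon^2\|x\|^{2k-2})$, so $f_\delta''(x)(v,v)>0$.

Let $\|x\|\le2$. Then $h'(r)\ge r^2$ and $h''(r)=O(|r|)$. For $\varepsilon\le1$ we have
$$|r|\le\sqrt W,\qquad\varepsilon|q|\le\sqrt W,\qquad\varepsilon\rho\le2\sqrt W.\tag{12}$$
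By (9), (10) and (12),
$$f_\delta'v=Wa+2\varepsilon^2qr\,q'v+\varepsilon^3c'v=W\big(a+O(\varepsilon\mu)\big).$$
If this vanishes and $W>0$, then for small $\varepsilon$ we get $a=O(\varepsilon\sqrt\rho)$ and $\mu=O(\sqrt\rho)$. Next,
$$\begin{aligned}f_\delta''(v,v)={}&2W+h''(r)a^2+4\varepsilon^2q\,(q'v)\,a+2\varepsilon^2r\,(q'v)^2\\&+2\varepsilon^2qr\,q''(v,v)+\varepsilon^3c''(v,v).\end{aligned}$$
Up to constant factors, the five terms after $2W$ are bounded in turn by
$$\varepsilon^2|r|\rho,\qquad\varepsilon^3|q|\rho,\qquad\varepsilon^2|r|\rho,\qquad\varepsilon^2|qr|,\qquad\varepsilon^3\rho^2.$$
Each of these is $O(\varepsilon W)$ by (12). This proves (11).

For $\delta>0$ we have $W>0$ everywhere. By (11), the restriction of $f_\delta$ to a line has no local maximum, so $f_\delta$ is quasiconvex (compare [8, Proposition 3.2]). Letting $\delta\to0$, we see that $f$ is quasiconvex. On every line $f$ is a polynomial of degree $2k$, so it is constant on no segment. Hence it is strictly quasiconvex.

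Now take $\delta=0$. By (11), a critical point with $W>0$ is a strict local minimiser along every line through it. By quasiconvexity it is a global minimiser. The points with $W=0$ are those with $r=q=0$. They are critical by (9), and $f=\varepsilon^3c$ there. They are not minimisers, because $f(0)=h(-1)+O(\varepsilon^2)$ and $h(-1)<0$. □

For a first example take $H=\mathbb R^2$, $k=3$ and
$$q=1-x_1^2,\qquad c=\int_0^{x_1}(1-s^2)^2\,ds.$$
Here $c'v=q^2v_1$ and $c''(v,v)=-4x_1qv_1^2$. For small $\rho$, estimate (10) gives $v_1=O(\mu)$, so (9) holds. We obtain a strictly quasiconvex sextic with exactly two spurious points, $(\pm1,0)$, and with different values at them. The bound of Theorem 3.2 is therefore attained also by a polynomial that is not a ridge polynomial.

**THEOREM 4.2.** *For every nonempty bounded set $T\subset\mathbb R$ there is a strictly quasiconvex polynomial of degree eight on $\ell_2(T)$ whose set of spurious values is exactly $T$.*

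PROOF: Let $(e_t)_{t\in T}$ be the standard basis. Define $p$ by $p(0)=0$ and $p'(s)=168s^5(1-s)^2$, so that $p(1)=1$. Put
$$q(x)=1-\sum_{t\in T}x_t^3,\qquad c(x)=\sum_{t\in T}t\,p(x_t).$$
These are polynomials on $\ell_2(T)$ of degrees three and at most eight. For a unit vector $\theta$ we have
$$q(\theta)\ge1-\sup_t\theta_t\ge0.$$
So the zeros of $q$ on the sphere are the vectors $e_t$, and $c(e_t)=t$.

To check (9), let $\rho$ be small and put $\theta=x/\|x\|$. Since $q(\theta)=O(\rho)$, there is $t\in T$ with $1-\theta_t=O(\rho)$. Consequently
$$1-x_t=O(\rho),\qquad\sum_{s\ne t}x_s^2=O(\rho).$$
From $a=2x_tv_t+O(\sqrt\rho)$ we get $v_t=O(\mu)$. As $T$ is bounded,
$$c'v=O\Big((1-x_t)^2|v_t|+\sum_{s\ne t}|x_s|^5|v_s|\Big)=O(\rho^2\mu),$$
$$c''(v,v)=O\Big(|1-x_t|v_t^2+\sum_{s\ne t}x_s^4v_s^2\Big)=O(\rho\mu^2).$$
Apply Lemma 4.1 with $k=4$, and divide $f$ by $\varepsilon^3$. □

In degree eight, then, the spurious values can be any $n$ numbers on $\mathbb R^n$, or a dense subset of $[0,1]$ on $\ell_2$. On a nonseparable Hilbert space they can be all of $[0,1]$. A higher degree gives an interval in the separable case as well.

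**THEOREM 4.3.** *There is a strictly quasiconvex polynomial $f$ of degree twelve on $\ell_2$ whose set of spurious values is $[-1,1]$. There is no strictly increasing $\phi:\mathbb R\to\mathbb R$ for which $\phi\circ f$ is pseudoconvex. For each $n$, there is also a strictly quasiconvex polynomial of degree twelve on $\mathbb R^n$ with exactly $2^n$ spurious values.*

PROOF: Let $\alpha_j=\alpha2^{-j/11}$ for $j\ge1$, with $\alpha>0$ chosen so that $\sum\alpha_j^2=1$. Put
$$q(x)=\sum_j(\alpha_j^2-x_j^2)^2,\qquad c(x)=\sum_j\int_0^{x_j}(\alpha_j^2-s^2)^5\,ds.$$
These are polynomials on $\ell_2$ of degrees four and eleven. For $\|x\|\le2$ we have $|c'v|\le q^{5/2}$ and $|c''(v,v)|\le20q^2$, so (9) holds.

The zeros of $q$ are the points $(\pm\alpha_j)_j$, and they all lie on the unit sphere. At such a point $c=\kappa\sum_j\pm2^{-j}$, with a constant $\kappa>0$. These sums fill $[-\kappa,\kappa]$. Apply Lemma 4.1 with $k=6$, and divide $f$ by $\kappa\varepsilon^3$. The same construction with $j\le n$ gives the statement about $\mathbb R^n$.

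Finally, a strictly increasing $\phi$ has a finite derivative at some $t\in(-1,1)$, by Lebesgue's theorem. Let $z$ be a spurious point with $f(z)=t$. Then $\phi\circ f$ has zero derivative at $z$, although $z$ is not a minimiser. So (iii) fails. □

Two points remain undecided. For degree seven on a proper open convex subset, we have shown only that the largest possible number of spurious values lies between $3$ and $216$. On separable spaces, we have shown only that the least degree allowing an interval of spurious values lies between eight and twelve.
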